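# Sharp Stability and Sampling Rates for History-Dependent Differential Stochastic Variational Inequalities Observed at Finitely Many Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without memory, the trajectory of a differential stochastic variational inequality (DSVI) depends on the exogenous process only through its one-time marginals. With a history-dependent response, no fixed number of times suffices. We determine how much the $k$-time marginals reveal. We assume bounded Lipschitz data, a strongly monotone second stage in $\mathbb R^m$, and a process that is $\gamma$-Hölder in fourth moment, $0\le\gamma\le1$. Put
$$\rho_k(L)=k^{-\gamma-1/2}\bigl(1+\min\{k,L\}/m\bigr)^{-1/2}.$$
If the $k$-time marginals of two environments are within Wasserstein distance $w$, then trajectories with a common initial state differ by at most a constant times $\sqrt w+\rho_k(\log^+(k^{-2\gamma-1}/w))$. For $m\ge3$ and $w\le1$, this is the exact order in the worst case over models. If each of $N$ independent paths can be read at $k$ times, the worst-case minimax error for the trajectory has order $N^{-1/2}+\rho_k(\log N)$ for all $N$, $k$ and $m$. The constants do not depend on any dimension.

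## 1. Introduction

**Motivating example.** A health score responds to a patient's accumulated activity, but each patient is examined only $k$ times. A large study can then reveal the joint distribution of any $k$ measurements, without revealing the distribution of complete histories. Suppose that two communities look alike in all such studies. How far apart can their health trajectories be, and how many examinations are needed to compute either one?

**DSVI.** Let $\mathcal T=[0,1]$, and let $\xi$ be a continuous process with values in $\Xi\subseteq\mathbb R^\ell$ and path law $\mu$. Chen, Guo, Guo and Wang [3] introduced the system
$$\dot x(t)=H(t,x(t)),\qquad x(0)=x_0\in\mathcal X\subseteq\mathbb R^n, \tag{1}$$
where
$$H(t,x)=\Pi_{\mathcal X}\bigl(x-\bar\Phi(t,x)\bigr)-x,\qquad \bar\Phi(t,x)=\mathbb E\,\Phi\bigl(t,\xi_t,x,y(t,\xi,x)\bigr).$$
The response $y(t,\xi,x)\in\mathbb R^m$ solves the variational inequality (VI)
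$$0\in\Psi(y)+N_{\mathcal Y(t,\xi_t)}(y),\qquad \Psi(y)=\int_0^tR(s,\xi_s,x,y)\,ds+F(t,\xi_t,x,y). \tag{2}$$
This adds memory to the deterministic and stochastic models of [13, 4].

**Stability of the DSVI.** Stability of stochastic generalized equations under changes of distribution is studied in [11]. For (1), Theorem 6 of [3] controls the trajectory by $W_1+W_1^{1/2}$, where $W_1$ is the Wasserstein distance between complete path laws. When $R\equiv0$, only the one-time marginals matter. To compare these situations, define
$$W^{(k)}(\mu^\alpha,\mu^\beta)=\sup_{t_1,\dots,t_k\in\mathcal T}W_1\bigl(\operatorname{Law}(\xi^\alpha_{t_1},\dots,\xi^\alpha_{t_k}),\operatorname{Law}(\xi^\beta_{t_1},\dots,\xi^\beta_{t_k})\bigr),$$
using the norm $\|\zeta\|_{\max}=\max_i\|\zeta_i\|$. This quantity is at most the path-space distance, and it can vanish for mutually singular path laws. We ask for the modulus of continuity of the trajectory with respect to $W^{(k)}$.

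**Sparse observation.** The sample average approximation (SAA) in [3] uses complete paths, and its convergence is proved without a rate. Recovery of the output of a single sparsely observed path is studied in [7].

The closest statistical results concern $N$ coins, each tossed $k$ times. Tian, Kong and Valiant [16] recover the distribution of the biases to accuracy $1/k$ for large $N$. Their multivariate version uses an approximation constant that depends on the dimension. Vinayak et al. [17] obtain the rate $\max\{1/k,1/\sqrt{k\log N}\}$ for $k\le N^{2/9-\epsilon}$; see also [18]. Our rate has this form when $m=1$ and $\gamma=0$. In (2), however, the unobserved quantity is an entire operator, and it enters a constrained problem inside a feedback loop. We also seek the exact dependence on $m$.

**Methods.** The main construction borrows from quantum mean estimation, whose output probabilities are polynomials in the input [1]. We use polynomial versions of amplitude estimation [2], dyadic truncation [8], Fourier estimation of a vector [10, 5], and the combination of several scales [9]. In the quantum setting, the rate $\sqrt m/k$ is known up to logarithms [5, 15], the rate $k^{-1-\gamma}$ is known for integration [12], and mean estimators have been used inside gradient methods [14]. Our proofs and our estimator are classical. The lower bounds extend the familiar construction from parities of blocks, also used in [5].

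In summary, under Assumptions 1 and 2 below, this paper

- bounds the distance between trajectories in terms of $W^{(k)}$ (Theorem 5);
- shows that the bound has the optimal worst-case order for every $k$, every $m\ge3$ and every discrepancy in $[0,1]$ (Theorem 7); and
- finds the worst-case minimax rate from $N$ paths with $k$ readings each, for all $N$, $k$ and $m$ (Theorem 9).

**Organization of the paper.** Section 2 states the assumptions. Section 3 constructs an estimator of $\bar\Phi$ with small bias. Sections 4 and 5 treat stability and sampling, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\mathcal T$, and $\|\cdot\|_{\rm TV}$ for the total variation norm. The symbols $\Pi_K$, $N_K$ and $d_H$ denote projection, normal cone and Hausdorff distance, and $\mathbb B^m$ is the closed unit ball. Positive constants $C,c$ may change from line to line and depend only on the constant $B$ below. For $L\in[0,\infty]$, set
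$$\varepsilon_k=k^{-\gamma-1/2},\qquad \rho_k(L)=\varepsilon_k\bigl(1+\min\{k,L\}/m\bigr)^{-1/2}.$$
For $0<a\le1$, we have
$$\rho_k(aL)\le a^{-1/2}\rho_k(L),\qquad \rho_k(L)\ge\max\{\varepsilon_k(1+L)^{-1/2},\,k^{-2}/2\}. \tag{3}$$

## 2. Assumptions and Basic Solution Properties

Fix $B\ge4$ and $\gamma\in[0,1]$. The set $\Xi$ is closed, and $\mathcal X$ is nonempty, closed and convex.

**Assumption 1.**

- (A1) The values of $\mathcal Y$ are nonempty closed convex subsets of a compact set $\overline{\mathcal Y}$ of diameter at most $B$. The map $\mathcal Y$ is $B$-Lipschitz for $d_H$ in each argument.
- (A2) The maps $R,F,\Phi$ are $B$-Lipschitz in each of their four arguments. Their norms are at most $B$ on $\mathcal T\times\Xi\times\mathcal X\times\overline{\mathcal Y}$.
- (A3) In the variable $y$, the map $R$ is monotone and $F$ is strongly monotone with modulus $1/B$.

**Assumption 2.** The path law belongs to the class $\mathcal P_\gamma$ of laws of continuous $\Xi$-valued processes such that
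$$\mathbb E\min\{1,\|\xi_t-\xi_s\|\}^4\le B^4|t-s|^{4\gamma}\qquad(s\ne t).$$

Assumption 1 strengthens the hypotheses of [3] by requiring uniform constants, bounded data and Lipschitz dependence on time. Assumption 2 holds for every continuous process when $\gamma=0$. For suitable $B$, it covers diffusions with bounded coefficients when $\gamma=1/2$.

By [3, Lemma 1, Theorem 2 and its proof], the VI (2) has a unique solution, and (1) has a unique solution, which stays in $\mathcal X$. Moreover, $H(t,\cdot)$ is Lipschitz with constant $L_H=2+B(1+2B^2)$. We also have $\|H\|\le B$ on $\mathcal T\times\mathcal X$.

The following standard estimate also underlies [3, Lemma 5].

**Lemma 1.** *Let $K,K'$ be compact convex sets, and suppose that $0\in A(y)+N_K(y)$ and $0\in A'(y')+N_{K'}(y')$. If $A'$ is strongly monotone with modulus $\kappa$ and $\|A(y)\|,\|A'(y')\|\le M$, then*
$$\|y-y'\|\le\kappa^{-1}\|A(y)-A'(y)\|+\bigl(2M\,d_H(K,K')/\kappa\bigr)^{1/2}.$$

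*Proof.* Put $h=d_H(K,K')$. Testing each VI at the feasible point nearest to the other solution gives $\langle A(y),y-y'\rangle\le Mh$ and $\langle A'(y'),y'-y\rangle\le Mh$. Hence
$$\kappa\|y-y'\|^2\le\|A(y)-A'(y)\|\,\|y-y'\|+2Mh,$$
which implies the claim. ∎

## 3. Bias Reduction for the History-Dependent Response

Random quadrature in (2) gives an error of order $\varepsilon_k$. In this section we reduce the resulting bias while controlling the variance and the sensitivity to the readings.

### 3.1. Polynomial rules for a mean

A *polynomial rule of degree $D$* assigns to each input law $\nu$ a probability measure of the form
$$Q_\nu=\int M(z_1,\dots,z_D;\cdot)\,\nu^{\otimes D}(dz),$$
where $M$ is a signed kernel with uniformly bounded total variation. We call a random variable with law $Q_\nu$ the *output* of the rule. In general, the output cannot be simulated from $D$ samples. However, $\int f(v)M(z;dv)$ is an unbiased estimator of $\int f\,dQ_\nu$ for every bounded Borel $f$.

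Applying Borel maps to the input or output preserves the degree. Running several rules independently means taking the product of their output laws, and this adds their degrees.

**Lemma 2.** *For every integer $d\ge1$, there is a polynomial rule of degree at most $Cd$ whose output $v$, for a real input $Z$ with finite fourth moment, satisfies*
$$\mathbb E|v-\mathbb EZ|^2\le C(1+\mathbb EZ^4)/d^2.$$

*Proof.* First let $Z\in[0,1]$, with mean $p=\sin^2(\vartheta/2)$. Let $\mathcal J$ be the probability density on the circle proportional to $(\sin(d\theta/2)/\sin(\theta/2))^6$. This Jackson kernel is an even trigonometric polynomial of degree less than $3d$. It is at most $Cd^{-5}\min\{d,|\theta|^{-1}\}^6$ on $[-\pi,\pi]$, so its fourth moment is at most $Cd^{-4}$.

Draw $\theta$ with density $\frac12[\mathcal J(\theta-\vartheta)+\mathcal J(\theta+\vartheta)]$, and output $\hat p=\sin^2(\theta/2)$. The density is a polynomial in $\cos\vartheta=1-2p$ of degree less than $3d$. Since $p^j=\int z_1\cdots z_j\,d\nu^{\otimes j}$, this is a polynomial rule of degree $3d$.

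By symmetry, we may represent $\hat p$ as $\sin^2((\vartheta+\theta')/2)$, where $\theta'$ has density $\mathcal J$. Then $|\sqrt{\hat p}-\sqrt p|\le|\theta'|/2$, and so
$$\|\hat p-p\|_{L^2}\le C\bigl(\sqrt p/d+d^{-2}\bigr). \tag{4}$$

For general $Z$, treat the positive and negative parts separately. We may thus assume $Z\ge0$, and also $d=2^I$. Put $A=1+\mathbb EZ^4$ and
$$Z_0=Z\mathbf 1_{\{Z\le1\}},\qquad Z_i=2^{-i}Z\mathbf 1_{\{2^{i-1}<Z\le2^i\}}\quad(1\le i\le I).$$
Then $\mathbb EZ_i\le16A2^{-4i}$. Apply the first rule to $Z_i$ with parameter $d_i=\lceil d(2^{-i/2}+2^{-(I-i)/4})\rceil$, and output $v=\sum_i2^i\hat p_i$. The total degree is at most $Cd$. By (4),
$$\|v-\mathbb EZ\|_{L^2}\le C\sum_{i=0}^I\Bigl(\frac{\sqrt A\,2^{-i/2}}d+\frac{2^{(I+i)/2}}{d^2}\Bigr)+\frac{\mathbb EZ^2}d\le\frac{C\sqrt A}d.\qquad∎$$

**Lemma 3.** *For integers $d\ge m$, there is a polynomial rule on $\mathbb R^m$ of degree $D\le Cd$ whose output satisfies*
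$$\mathbb E\|v-\mathbb EZ\|\le C(1+\mathbb E\|Z\|^4)\sqrt m/d. \tag{5}$$
*Its kernel $M(z;\cdot)$ has total mass one, is supported in $\{\|v\|\le e^{Cd}\}$, and satisfies*
$$\|M(z;\cdot)\|_{\rm TV}\le e^{Cd},\qquad \|M(z;\cdot)-M(z';\cdot)\|_{\rm TV}\le e^{Cd}\|z-z'\|_{\max}. \tag{6}$$

*Proof.* Write $\bar z=\mathbb EZ$ and $A=1+\mathbb E\|Z\|^4$.

*Step 1: one scale.* Fix a real even Schwartz function $h_1$ of unit $L^2$ norm whose unitary Fourier transform is supported in $[-1,1]$. Put $h(u)=\prod_{j=1}^mh_1(u_j)$. Under the density $h^2$, the coordinates are independent and symmetric. Therefore
$$\int h(u)^2\langle u,z\rangle^4du\le C\|z\|^4. \tag{7}$$

Fix $\lambda>0$ and an integer $d'\ge1$. Let $v_u$ be the output of Lemma 2 with parameter $d'$ and input $\langle u,Z\rangle$, and define
$$\psi_\nu(u)=h(u)\,\mathbb Ee^{\mathrm i\lambda v_u}.$$
Since $\|\psi_\nu\|_{L^2}\le1$, the function $|\widehat{\psi_\nu}|^2$ is a subprobability density. Draw $\omega$ from it and output $\omega/\lambda$. With the remaining probability, output $0$.

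This is a polynomial rule of degree at most $Cd'$. Indeed, $\psi_\nu=\int\psi_z\,\nu^{\otimes D'}(dz)$, where $D'\le Cd'$ and the jointly Borel functions $\psi_z(u)$ are bounded by a fixed multiple of $|h(u)|$. Hence $|\widehat{\psi_\nu}|^2$ is the average of $\operatorname{Re}(\widehat{\psi_z}\,\overline{\widehat{\psi_{z'}}})$ over $2D'$ samples. These products are uniformly bounded in $L^1$ by Plancherel's theorem. The mass at $0$ is the average of $1-\operatorname{Re}\langle\psi_z,\psi_{z'}\rangle$.

The unit vector $\psi^0(u)=h(u)e^{\mathrm i\lambda\langle u,\bar z\rangle}$ has Fourier support in the cube $\lambda\bar z+[-1,1]^m$. By the Cauchy–Schwarz inequality, the mass of $|\widehat{\psi_\nu}|^2$ on this cube is at least $|\langle\psi_\nu,\psi^0\rangle|^2$. Moreover,
$$|\langle\psi_\nu,\psi^0\rangle|^2\ge2\operatorname{Re}\langle\psi_\nu,\psi^0\rangle-1\ge1-\lambda^2\int h(u)^2\,\mathbb E|v_u-\langle u,\bar z\rangle|^2du.$$
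By Lemma 2 and (7), the output is within $\sqrt m/\lambda$ of $\bar z$ except with probability at most $CA(\lambda/d')^2$.

*Step 2: combining scales.* For $0\le i\le I=\lceil2\log_2d\rceil$, run Step 1 with $\lambda=d2^{-i}$ and $d'=\lceil d2^{-i/4}\rceil$. Call the output $v_i$. The total degree is at most $Cd$. Put $r_i=2^i\sqrt m/d$, and say that scale $i$ fails if $\|v_i-\bar z\|>r_i$. This has probability at most $CA2^{-3i/2}$.

Set $\tilde v_{I+1}=0$. For $i=I,\dots,0$, let $\tilde v_i$ be the projection of $v_i$ onto the ball with center $\tilde v_{i+1}$ and radius $r_{i+1}$. Output $v=\tilde v_0$. Then $\|v-\tilde v_i\|\le2r_i$ for every $i$. In particular, $\|v\|\le2r_{I+1}\le8d\sqrt m$.

If $\|\bar z\|>r_{I+1}$, then $\|\bar z\|>d$, and the error is at most $3\|\bar z\|\le3\|\bar z\|^2/d\le3A/d$. Otherwise, let $i\le I+1$ be the least index such that none of the scales $i,\dots,I$ fails. Downward induction and nonexpansiveness of projections give $\|\tilde v_i-\bar z\|\le r_i$. Thus $\|v-\bar z\|\le3r_i$. If $i\ge1$, then scale $i-1$ fails. Consequently,
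$$\mathbb E\|v-\bar z\|\le3r_0+CA\sum_{i\ge0}r_{i+1}2^{-3i/2}\le CA\sqrt m/d.$$

*Step 3: the kernel.* Symmetrize $M$ in $z_1,\dots,z_D$. The polarization identity gives
$$M(z;\cdot)=\frac1{D!}\sum_{\emptyset\ne S\subseteq\{1,\dots,D\}}(-1)^{D-|S|}|S|^D\,Q_{\nu_S},\qquad \nu_S=\frac1{|S|}\sum_{i\in S}\delta_{z_i}.$$
Each $Q_{\nu_S}$ is a probability measure on the ball of radius $8d\sqrt m$. Hence $M(z;\cdot)$ is supported in this ball, has mass one, and has total variation at most $2^DD^D/D!\le(2e)^D$.

Finally, add independent Gaussian vectors with mean zero and covariance $m^{-1}\mathrm{Id}$ to the $z_i$, and average $M$ over them. This preserves $\bar z$ and increases $A$ by at most a constant factor, so (5) still holds. The $L^1$ distance between the Gaussian densities centered at $z$ and $z'$ is at most $\sqrt{mD}\,\|z-z'\|_{\max}$. Since $m\le d$, this proves (6). ∎

### 3.2. A debiased first-stage integrand

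We now insert these rules into a projection method for (2).

**Lemma 4.** *Suppose Assumption 1 holds. There is $C_1=C_1(B)\ge1$ with the following property. For every $k\ge6$ and $d\in[0,k]$, there are a random vector $\tau$ of at most $k/2$ times, independent of $\xi$, and a bounded Borel function $g$ such that*
$$\widehat G(t,x)=g\bigl(t,x,\tau,(\xi_t,\xi_\tau)\bigr)$$
*satisfies, for all $\mu\in\mathcal P_\gamma$, $t\in\mathcal T$ and $x\in\mathcal X$,*
$$\|\mathbb E\widehat G(t,x)-\bar\Phi(t,x)\|\le C\rho_k(d), \tag{8}$$
$$\|\widehat G(t,x)\|_{L^2}\le C(1+e^{C_1d}\varepsilon_k). \tag{9}$$
*Moreover, for all vectors of readings $\zeta,\zeta'$,*
$$\|g(t,x,\tau,\zeta)-g(t,x,\tau,\zeta')\|\le Ce^{C_1d}\|\zeta-\zeta'\|_{\max}^{1/2}. \tag{10}$$
*Neither $g$ nor the law of $\tau$ depends on $\mu$.*

*Proof.* Replacing $d$ by $\lfloor c_0d\rfloor$ changes $\rho_k(d)$ by a bounded factor. We may therefore assume that $d$ is an integer with $d\le c_0k$, where $c_0=c_0(B)$ is small. We suppress the argument $x$ and write
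$$K=\mathcal Y(t,\xi_t),\qquad y^*=y(t,\xi,x),\qquad f_0(y)=\Phi(t,\xi_t,x,y).$$

*Step 1: a starting point.* Divide $\mathcal T$ into $q=\lfloor k/6\rfloor$ equal intervals $I_i$. Draw independent uniform times $u_i\in I_i$. Let $y^\circ$ solve the VI on $K$ with the strongly monotone operator
$$\Psi^\circ(y)=F(t,\xi_t,y)+\sum_{i=1}^q|I_i\cap[0,t]|\,R(u_i,\xi_{u_i},y).$$
We have
$$\Psi^\circ(y^*)-\Psi(y^*)=\sum_{i=1}^q\int_{I_i\cap[0,t]}\bigl[R(u_i,\xi_{u_i},y^*)-R(s,\xi_s,y^*)\bigr]ds.$$
The integrand has norm at most $B/q+2B\min\{1,\|\xi_{u_i}-\xi_s\|\}$. Each summand thus has $L^2$ norm at most $Cq^{-1-\gamma}$. Given $\xi$, the summands are independent, and all but at most one are centered. Lemma 1 gives
$$\|y^\circ-y^*\|_{L^2}\le C\varepsilon_k. \tag{11}$$
It also shows that $y^\circ$ is $1/2$-Hölder in the readings, with constant $C$. If $d<m$, then $g=f_0(y^\circ)$ satisfies (8)–(10). From now on, let $d\ge m$.

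*Step 2: the correction.* Put $\eta=1/(4B^3)$ and $\theta=(1-1/(4B^4))^{1/2}$. The operator $\Psi$ is $2B$-Lipschitz and strongly monotone with modulus $1/B$. Hence $y\mapsto\Pi_K(y-\eta\Psi(y))$ is a $\theta$-contraction with fixed point $y^*$.

Let $J$ be the least positive integer with $\theta^J\le\sqrt{m/d}$, and set $d_j=\lceil d\theta^{(j-1)/2}\rceil$ for $1\le j\le J$. Then $d_j\ge m$ and $J\le\sum_jd_j\le Cd$. Let $M_j$, of degree $D_j$, be the kernel of Lemma 3 with parameter $d_j$.

For each pair $(j,i)$ with $0\le i\le D_j$, draw an independent block of $b$ independent uniform times in $\mathcal T$, where
$$b=\Bigl\lfloor q\Big/\sum_j(D_j+1)\Bigr\rfloor.$$
For small $c_0$, we have $b\ge\max\{1,ck/d\}$. The vector $\tau$ consists of these times, the $u_i$, and the left endpoints of the $I_i$. It has at most $3q\le k/2$ entries and does not depend on $(t,x)$.

Let $[s]$ be the left endpoint of the interval containing $s$. If block $(j,i)$ consists of $s_1,\dots,s_b$, define
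$$\Psi_{j,i}(y)=F(t,\xi_t,y)+\int_0^tR(s,\xi_{[s]},y)\,ds+\frac1b\sum_{l=1}^b\mathbf 1_{\{s_l\le t\}}\bigl[R(s_l,\xi_{s_l},y)-R(s_l,\xi_{[s_l]},y)\bigr].$$
This operator is $4B$-Lipschitz, and its conditional mean given $\xi$ is $\Psi$. Put $\sigma=q^{-\gamma}b^{-1/2}$, so that $\sigma\le\min\{1,C\varepsilon_k\sqrt d\}$. Centered i.i.d. vectors satisfy $\mathbb E\|\sum_{l\le b}X_l\|^4\le3b^2\mathbb E\|X_1\|^4$. Therefore
$$\sup_{y\in\overline{\mathcal Y}}\mathbb E\bigl[\|\Psi_{j,i}(y)-\Psi(y)\|^4\mid\xi\bigr]\le\sigma^4U(\xi), \tag{12}$$
where $U(\xi)=Cq^{4\gamma}\int_0^1\min\{1,\|\xi_s-\xi_{[s]}\|\}^4ds$. Assumption 2 gives $\mathbb EU\le C$.

For $y\in\overline{\mathcal Y}$, define
$$Z_j(y)=\Bigl(\frac{\Psi_{j,i}(y)-\Psi_{j,0}(y)}\sigma\Bigr)_{i=1}^{D_j},\qquad T_j(y,v)=\Pi_K\bigl(y-\eta\Psi_{j,0}(y)-\eta\sigma v\bigr),$$
and set
$$f_j(y)=\int f_{j-1}(T_j(y,v))\,M_j(Z_j(y);dv),\qquad g=f_J(y^\circ).$$

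*Step 3: the bias.* Fix $y$, and condition on $\xi$ and block $(j,0)$. The entries of $Z_j(y)$ are then i.i.d. with mean $\bar z=(\Psi(y)-\Psi_{j,0}(y))/\sigma$. Averaging over them turns $M_j$ into the probability measure of Lemma 3.

Different indices $j$ use independent blocks. By Fubini's theorem, $\mathbb E\widehat G=\mathbb Ef_0(Y_0)$, where, given $\xi$, the sequence $Y_J=y^\circ,Y_{J-1},\dots,Y_0$ is a Markov chain with these averaged transitions. Since
$$\|T_j(y,v)-y^*\|\le\theta\|y-y^*\|+\eta\sigma\|v-\bar z\|,$$
estimates (5) and (12) give
$$\mathbb E\|Y_{j-1}-y^*\|\le\theta\,\mathbb E\|Y_j-y^*\|+C\sigma\sqrt m/d_j.$$
Together with (11), this yields
$$\mathbb E\|Y_0-y^*\|\le C\theta^J\varepsilon_k+C\frac{\sigma\sqrt m}d\sum_{j\ge1}\theta^{(j-1)/2}\le C\varepsilon_k\sqrt{m/d}.$$
As $f_0$ is $B$-Lipschitz, (8) follows.

*Step 4: the second moment.* The value $\widehat G$ is the integral of $f_0$ against a signed measure of mass one and total variation at most $e^{Cd}$. This measure is concentrated on endpoints of sequences $y_J=y^\circ$, $y_{j-1}=T_j(y_j,v_j)$ with $\|v_j\|\le e^{Cd}$. Along any such sequence,
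$$\|y_{j-1}-y^*\|\le2\|y_j-y^*\|+\|\Psi_{j,0}(y^*)-\Psi(y^*)\|+\sigma e^{Cd}.$$
Using $J\le Cd$, (11) and (12), we get $\|\widehat G-f_0(y^*)\|_{L^2}\le e^{Cd}\varepsilon_k$. This proves (9).

*Step 5: dependence on the readings.* Fix $\tau$. Give the pairs $(y,\zeta)$, with $y\in\overline{\mathcal Y}$, the metric
$$\Delta=\|y-y'\|+\|\zeta-\zeta'\|_{\max}^{1/2}.$$
By (A2), the maps $f_0$ and $\Psi_{j,i}$ are $C$-Lipschitz for this metric. Lemma 1, applied to projections, shows that $T_j(\cdot,v)$ is $e^{Cd_j}$-Lipschitz for every $v$ in the ball supporting $M_j$.

Suppose that $f_{j-1}$ is $L_{j-1}$-Lipschitz. When $(y,\zeta)$ is replaced by $(y',\zeta')$, the change of the integrand in $f_j$ contributes at most $e^{Cd_j}L_{j-1}\Delta$. By (6), the change of the measure has total variation at most $e^{Cd_j}\Delta/\sigma$. It also has mass zero, so we may subtract from the integrand its value at $v=0$. What remains has norm at most $L_{j-1}\sigma e^{Cd_j}$, and the factors $\sigma$ cancel.

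Thus $L_j\le e^{Cd_j}L_{j-1}$, and $L_J\le e^{Cd}$. The Hölder continuity of $y^\circ$ now gives (10). ∎

## 4. Transfer Stability from Finitely Many Times

### 4.1. Stability of the first-stage trajectory

Let $x^\alpha$ and $x^\beta$ solve (1) with path laws $\mu^\alpha,\mu^\beta$ and initial states $x_0^\alpha,x_0^\beta$. Define
$$\Omega_k(w)=\sqrt w+\rho_k\bigl(\log^+(\varepsilon_k^2/w)\bigr),\qquad \Omega_k(0)=\rho_k(\infty).$$

**Theorem 5.** *Suppose Assumption 1 holds and $\mu^\alpha,\mu^\beta\in\mathcal P_\gamma$. If $k\ge1$ and $W^{(k)}(\mu^\alpha,\mu^\beta)\le w$, then*
$$\|x^\alpha-x^\beta\|_\infty\le C\bigl(\|x_0^\alpha-x_0^\beta\|+\Omega_k(w)\bigr).$$

*Proof.* By nonexpansiveness of $\Pi_{\mathcal X}$ and Gronwall's inequality, it suffices to prove $\|\bar\Phi^\alpha-\bar\Phi^\beta\|\le C\Omega_k(w)$ on $\mathcal T\times\mathcal X$. For $k<6$, this follows from boundedness and (3).

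Let $k\ge6$. For fixed $t$ and $\tau$, the function $g$ of Lemma 4 uses at most $k$ readings. Couple these readings optimally in the two environments, and apply (10) and Jensen's inequality. Averaging over $\tau$ and using (8), we obtain
$$\|\bar\Phi^\alpha(t,x)-\bar\Phi^\beta(t,x)\|\le C\bigl(\rho_k(d)+e^{C_1d}\sqrt w\bigr),\qquad 0\le d\le k.$$
Take $d=0$ if $w\ge\varepsilon_k^2$, and $d=k$ if $w=0$. Otherwise, put $L=\log(\varepsilon_k^2/w)$ and $d=\min\{k,L\}/(4C_1)$. By (3),
$$\rho_k(d)\le C\rho_k(L),\qquad e^{C_1d}\sqrt w\le\varepsilon_ke^{-L/4}\le C\rho_k(L).\qquad∎$$

**Remark 1.** Take $\gamma=0$, let $w$ be the path-space Wasserstein distance, and let $k\to\infty$. This recovers [3, Theorem 6] under Assumption 1.

### 4.2. Sharpness

We first construct two laws on arrays of signs that $k$ entries can hardly distinguish, although their row sums have quite different distributions.

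**Lemma 6.** *Let $k,m\ge1$ and $L\in[1,\infty]$. Put*
$$L_k=\min\{k,L\},\qquad r=\min\{m,\lfloor L_k\rfloor\},\qquad \omega=\min\{\pi/2,\,2\sqrt{L/k}\}.$$
*Let $b$ be the least odd integer with $rb\ge800k$. Let $P$ be the uniform law on $\{\pm1\}^{r\times b}$, and let $S\in\mathbb R^r$ be the vector of row sums. There are a probability density $p$ with respect to $P$ and an $(\omega/\sqrt r)$-Lipschitz function $\varphi:\mathbb R^r\to[-1,1]$ such that:*

1. *for every set $I$ of at most $k$ entries, the marginal density $p_I$ satisfies $|p_I-1|\le e^{-L}$;*
2. *$\mathbb E_{pP}\,\varphi(S)-\mathbb E_P\,\varphi(S)\ge1/5$.*

*Proof.* We use the Gilbert–Varshamov argument. Let $\mathcal D$ be a maximal linear subspace of $\mathbb F_2^r$ whose nonzero words have weight greater than $r/200$. We identify words with subsets of $\{1,\dots,r\}$. By maximality, every word is within distance $r/200$ of $\mathcal D$. Hence the group
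$$\Gamma=\Bigl\{\chi\in\{\pm1\}^r:\prod_{j\in A}\chi_j=1\text{ for all }A\in\mathcal D\Bigr\}$$
satisfies $|\Gamma|=2^r/|\mathcal D|\le\sum_{i\le r/200}\binom ri\le e^{r/30}$.

Put $u_j=\sin(\omega S_j)$, and define
$$p=\frac1{|\Gamma|}\sum_{\chi\in\Gamma}\prod_{j=1}^r(1+\chi_ju_j)=\sum_{A\in\mathcal D}\prod_{j\in A}u_j,\qquad \varphi(s)=\max_{\chi\in\Gamma}\frac1r\sum_{j=1}^r\chi_j\sin(\omega s_j).$$
Under $P$, the $u_j$ are independent and centered, so $p$ is a probability density. The range and Lipschitz constant of $\varphi$ are as claimed.

For assertion 1, at most $2k/b\le r/400$ rows have more than half of their entries in $I$. In every other row, the conditional mean of $u_j$ given the entries in $I$ has modulus at most $(\cos\omega)^{b/2}$. Each nonempty $A\in\mathcal D$ contains at least $r/400$ such rows. Thus
$$|p_I-1|\le2^r(\cos\omega)^{rb/800}\le2^r(\cos\omega)^k.$$
This vanishes if $\omega=\pi/2$. Otherwise, $\cos\omega\le e^{-\omega^2/2}$ bounds it by $2^Le^{-2L}\le e^{-L}$.

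For assertion 2, note that $\mathbb E_Pu_j^2=(1-\cos^b2\omega)/2$. If $\omega\ge\pi/4$, then $\cos^b2\omega\le0$, because $b$ is odd. Otherwise, $\cos^b2\omega\le e^{-2b\omega^2}$, and $b\omega^2\ge800$. In both cases, $\mathbb E_Pu_j^2\ge0.49$. Choosing $\chi$ in the maximum under the mixture component indexed by $\chi$, we get $\mathbb E_{pP}\varphi(S)\ge0.49$. On the other hand, Hoeffding's lemma gives
$$\mathbb E_P\varphi(S)\le\sqrt{2\log|\Gamma|/r}\le1/\sqrt{15}<0.26.\qquad∎$$

**Example 1.** In the setting of Lemma 6, divide $[0,1/2]$ into $rb$ intervals of length $h=1/(2rb)$, one for each sign $\sigma_{ji}$. On the interval indexed by $(j,i)$, set
$$\xi_t=\sigma_{ji}\,h^{\gamma-1}\operatorname{dist}(t,h\mathbb Z)\,e_j\in\mathbb B^m.$$
Set $\xi_t=0$ for $t\ge1/2$. Then
$$\|\xi_t-\xi_s\|\le\min\{h^{\gamma-1}|t-s|,h^\gamma\}\le|t-s|^\gamma.$$
Each reading depends on at most one sign. Also, $\int_0^{1/2}\xi_s\,ds=aS$ with $a=h^{1+\gamma}/4$. Here we identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^m$, and let $\varphi$ ignore the others.

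Put $\delta=a\sqrt r/\omega$, so that $y\mapsto\delta\varphi(y/a)$ is $1$-Lipschitz. Since $800k\le rb\le802k$ and $\sqrt{L_k/k}\le\omega\le2\sqrt{L_k/k}$, we have
$$c\rho_k(L)\le\delta\le\varepsilon_k/2. \tag{13}$$
Take $\mathcal X=\mathbb R$, $x_0=0$, $\Xi=\mathcal Y=\mathbb B^m$, and
$$R=-\xi,\qquad F=y,\qquad \Phi=-(t-\tfrac12)_+\,\delta\varphi(y/a).$$
Assumptions 1 and 2 hold. The response is $\int_0^t\xi_s\,ds$, so $x(1)=\frac\delta8\mathbb E\varphi(S)$. The sign laws $P$ and $pP$ therefore give terminal states at distance at least $\delta/40$.

To cover every value of $w$, we combine this example with a moving segment adapted from [3, Example 1].

**Theorem 7.** *Let $k\ge1$, $m\ge3$ and $0\le w\le1$. There are a model satisfying Assumption 1 and laws $\mu^\alpha,\mu^\beta\in\mathcal P_\gamma$ such that $x_0^\alpha=x_0^\beta$,*
$$W^{(k)}(\mu^\alpha,\mu^\beta)\le w,\qquad\text{and}\qquad \|x^\alpha-x^\beta\|_\infty\ge c\,\Omega_k(w).$$
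*For $w=0$, this holds for every $m\ge1$, with a fixed feasible set.*

*Proof.* For $w=0$, use Example 1 with $L=\infty$.

Let $w>0$ and $0<\delta\le1/2$. Write the input as $(\xi',u)\in\mathbb B^{m-2}\times[0,1/2]$ and the response as $y=(y',y_{m-1},y_m)$. Take $\mathcal X=\mathbb R$, $x_0=0$, and
$$R=(-\xi',0,0),\qquad F=y-e_{m-1},\qquad \mathcal Y=\mathbb B^{m-2}\times\operatorname{co}\{(0,0),(2u,\delta)\}.$$
These data meet Assumption 1 with $\overline{\mathcal Y}=\mathbb B^{m-2}\times[0,1]^2$. We have $y'=\int_0^t\xi'_s\,ds$, and $(y_{m-1},y_m)$ is the projection of $(1,0)$ onto the segment. If $u\equiv\kappa\delta^2$ with $\kappa\in\{0,1\}$, then $y_m=\kappa\delta$.

It suffices to attain each summand of $\Omega_k(w)$ separately. For the first, take $\delta=\sqrt w/2$, $\xi'\equiv0$ and $\Phi=-y_m$. The deterministic environments $\kappa=0$ and $\kappa=1$ are at distance $w/4$, and their terminal states differ by $\sqrt w/2$.

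For the second, put $L=\max\{1,\log(\varepsilon_k^2/w)\}$. Take $\xi'$, $a$ and $\delta$ from Example 1 in dimension $m-2$, and set
$$\Phi=-(t-\tfrac12)_+\,\Pi_{[0,\delta]}(y_m)\,\varphi(y'/a).$$
This map satisfies (A2), and $x(1)=\frac\delta8\mathbb E[\kappa\varphi(S)]$. Let $\kappa$ be a fair bit. In environment $\alpha$, give the signs law $pP$ when $\kappa=1$ and law $P$ when $\kappa=0$. In environment $\beta$, exchange these laws. By Lemma 6, (13) and $m-2\ge m/3$,
$$x^\alpha(1)-x^\beta(1)\ge\delta/80\ge c\rho_k\bigl(\log^+(\varepsilon_k^2/w)\bigr).$$

Any $k$ readings depend only on $\kappa$ and a set $I$ of at most $k$ signs. These signs have density $(1+p_I)/2$ in both environments. We can couple them to be equal, with the bits differing with probability $\frac12\mathbb E_P|p_I-1|\le e^{-L}$. Hence $W^{(k)}\le\delta^2e^{-L}\le w$. ∎

**Remark 2.** When all $k$-time marginals agree, the worst-case distance between trajectories has order
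$$k^{-\gamma}\min\{k^{-1/2},\sqrt m/k\}.$$
For fixed $m$, this is $k^{-1-\gamma}$. It is smaller by a factor $\sqrt k$ than the optimal error of randomized quadrature for a single $\gamma$-Hölder path (see [12]). The full gain requires marginals that agree to an accuracy exponentially small in $k$. There is no gain in order when $m\ge k$.

## 5. Sample Approximation from Sparsely Observed Paths

Suppose that the model is known and $\mu\in\mathcal P_\gamma$ is unknown. A *procedure* reads each of $N$ independent paths at no more than $k$ times and returns an estimate $\hat x$. It may choose the times randomly and adaptively. Define
$$\mathfrak R(N,k,m)=\sup_{\text{models}}\ \inf_{\text{procedures}}\ \sup_{\mu\in\mathcal P_\gamma}\mathbb E\|\hat x-x\|_\infty,$$
where the models satisfy Assumption 1 and have response dimension $m$.

Evaluating $\widehat G(t,x)$ at a new time $t$ costs a new reading. We therefore cannot simply solve the SAA equation built from $\widehat G$. Instead, we use the antithetic multilevel decomposition for nested expectations [6].

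**Lemma 8.** *Suppose Assumptions 1 and 2 hold. Let $k\ge6$ and $d\in[0,k]$. Let $1\le\Lambda\le k/4$ be an integer, and let $N'\le2^{\Lambda-1}$ be a power of two. For any given Borel function $z:\mathcal T\to\mathcal X$, there is an estimator $\widehat I$, using $N'$ paths and at most $k$ readings of each, such that*
$$\mathbb E\sup_t\Bigl\|\widehat I(t)-\int_0^tH(s,z(s))\,ds\Bigr\|\le C\rho_k(d)+\frac{CV}{\sqrt{N'}}\Bigl(1+\frac\Lambda{\sqrt k}\Bigr),$$
*where $V=1+e^{C_1d}\varepsilon_k$. The observation times depend neither on $z$ nor on the readings.*

*Proof.* Apply Lemma 4 independently to each path $i$, and write $G_i(t)=\widehat G_i(t,z(t))$. Arrange the paths as the leaves of a complete binary tree. Identify each node with its set $A$ of leaves, and put
$$h_A(t)=\Pi_{\mathcal X}\Bigl(z(t)-\frac1{|A|}\sum_{i\in A}G_i(t)\Bigr)-z(t).$$
By (8) and (9),
$$\mathbb E\|h_{\rm root}(t)-H(t,z(t))\|\le C\rho_k(d)+CV/\sqrt{N'}. \tag{14}$$

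Let $\Delta_A=h_A$ at a leaf. At a node with children $A'$ and $A''$, let $\Delta_A=h_A-\frac12(h_{A'}+h_{A''})$. Then
$$h_{\rm root}=\sum_A\frac{|A|}{N'}\Delta_A,\qquad \mathbb E\|\Delta_A(t)\|^2\le\frac{CV^2}{|A|}.$$
The identity follows by telescoping. For the inequality, $\|\Delta_A\|\le\|G_i\|$ at a leaf $i$. At any other node, $\|\Delta_A\|$ is at most half the distance between the averages of $G_i$ over the two children.

Put $q=\lfloor k/(2\Lambda)\rfloor\ge k/(4\Lambda)$. For each node $A$, draw independent uniform times $s_{A,1},\dots,s_{A,q}$, and read all paths in $A$ at these times. Each path belongs to at most $\Lambda$ nodes, so it is read at most $k/2+\Lambda q\le k$ times. Set
$$\widehat I(t)=\sum_A\frac{|A|}{N'q}\sum_{l=1}^q\mathbf 1_{\{s_{A,l}\le t\}}\Delta_A(s_{A,l}).$$
Given the functions $G_i$, this is a sum of independent terms with mean $\int_0^th_{\rm root}$. Symmetrize with independent signs, order the times, and apply Doob's $L^2$ inequality to the signed partial sums. This gives
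$$\mathbb E\sup_t\Bigl\|\widehat I(t)-\int_0^th_{\rm root}\Bigr\|\le C\Bigl(\sum_A\frac{|A|\,V^2}{N'^2q}\Bigr)^{1/2}\le\frac{CV\Lambda}{\sqrt{N'k}}.$$
Combining this with (14) proves the lemma. ∎

**Theorem 9.** *For all $N,k,m\ge1$,*
$$c\bigl(N^{-1/2}+\rho_k(\log N)\bigr)\le\mathfrak R(N,k,m)\le C\bigl(N^{-1/2}+\rho_k(\log N)\bigr).$$
*The upper bound is attained with all observation times drawn in advance.*

*Proof. Upper bound.* If $N=1$ or $k<6$, take $\hat x\equiv x_0$. Otherwise, set
$$\Lambda=\min\{\lfloor\log_2N\rfloor,\lfloor k/4\rfloor\},\qquad d=\frac{\Lambda\log2}{4C_1},$$
so that $V=1+2^{\Lambda/4}\varepsilon_k$.

We use Picard iteration with fresh paths, starting from $z_\Lambda\equiv x_0$. For $j=\Lambda,\dots,1$, apply Lemma 8 to $z_j$ with $2^{\Lambda-j}$ unused paths, and put
$$z_{j-1}(t)=\Pi_{\mathcal X}\bigl(x_0+\widehat I_j(t)\bigr).$$
Return $\hat x=z_0$. Fewer than $N$ paths are used. In the norm $\|z\|_*=\sup_te^{-2L_Ht}\|z(t)\|$, we have
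$$\|z_{j-1}-x\|_*\le\tfrac12\|z_j-x\|_*+\sup_t\Bigl\|\widehat I_j(t)-\int_0^tH(s,z_j(s))\,ds\Bigr\|.$$
Apply Lemma 8 conditionally on $z_j$. Since $\sum_j2^{1-j}2^{j/2}<\infty$, we obtain
$$\mathbb E\|\hat x-x\|_\infty\le C\rho_k(d)+C\bigl(1+2^{\Lambda/4}\varepsilon_k\bigr)\bigl(1+\Lambda/\sqrt k\bigr)2^{-\Lambda/2}. \tag{15}$$

Since $\Lambda\ge c\min\{k,\log N\}$, estimate (3) bounds both $\rho_k(d)$ and $\varepsilon_k(1+\Lambda)2^{-\Lambda/4}$ by $C\rho_k(\log N)$. Next, $2^{-\Lambda/2}\le C(N^{-1/2}+k^{-2})$. Finally, $\Lambda k^{-1/2}2^{-\Lambda/2}$ is at most $2^{-\Lambda/2}$ if $k\ge\Lambda^2$, and at most $C\Lambda^{-4}\le Ck^{-2}$ otherwise. As $k^{-2}\le2\rho_k(\log N)$, the upper bound follows from (15).

*Lower bound.* Use Example 1 with $L=\log(3N)$, and condition on the internal randomness of the procedure. The procedure is then a decision tree that reveals at most $k$ signs of each path. At a leaf where the revealed sets are $I_1,\dots,I_N$, the likelihood ratio of the two environments is
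$$\prod_{i=1}^Np_{I_i}\ge\Bigl(1-\frac1{3N}\Bigr)^N\ge\frac12.$$
The two risks therefore sum to at least half the distance between the terminal states. By (13), this sum is at least $\delta/80\ge c\rho_k(\log N)$.

For the term $N^{-1/2}$, replace $\Phi$ in that model by $-\langle\xi,e_1\rangle$, and take constant paths $\xi\equiv\kappa e_1$. Let $\kappa$ be Bernoulli with mean $\frac12$ or $\frac12+\frac1{4\sqrt N}$. The terminal states differ by $1/(4\sqrt N)$. The relative entropy of the second sample law with respect to the first is at most $1/4$. Pinsker's inequality and Le Cam's two-point argument give a risk of at least $cN^{-1/2}$. ∎

**Remark 3.** In the worst case, the number of readings per path that is necessary and sufficient for the Monte Carlo rate $N^{-1/2}$ has order
$$\Bigl(\frac N{1+m^{-1}\log N}\Bigr)^{1/(2\gamma+1)}.$$
For a given $k$, further paths cease to improve the order of the error once $\log N\ge k$.

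## 6. Conclusion

For bounded Lipschitz DSVIs with a strongly monotone response, the function $\rho_k$ governs both transfer between environments with similar $k$-time marginals and estimation from sparsely observed paths. The trajectory can be determined more accurately than the history integrals of individual paths. The gain depends on the ratio of $\min\{k,L\}$ to the response dimension, where $L$ is the logarithmic precision of the available information.

The lower bounds are worst-case statements, and their models depend on $k$ and on $w$ or $N$. The upper bounds count observations only. Evaluating the signed kernels may be expensive, and we do not know whether the same rates can be attained in polynomial time.
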